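# Aggregating discrete common-shock risks can require superlinearly many phases

Claude

*Autonomous unpublished manuscript*

## Abstract

Bivariate common-shock discrete phase-type (CDPH) distributions are closed under independent sums, but the known construction multiplies the numbers of phases. We study how far it can be improved. Let $e$ and $s$ denote the numbers of common and individual phases. We construct $2n$ independent CDPH vectors, each with $e=s=2$, such that every CDPH representation of their sum satisfies $s(e+s)\ge n^3/2$. The number of phases is therefore not subadditive, even up to a constant factor, and for this example the least value of $e+s$ is of order $n^{3/2}$. The cubic bound is sharp: any sum of $m$ independent vectors with $e,s\le2$, or of $m$ independent acyclic vectors of bounded dimension, has a representation with $s=O(m)$ and $e=O(m^2)$. When the summands come from a fixed finite set of arbitrary CDPH laws, $O(m)$ phases suffice.

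## 1 Introduction

Much of the appeal of phase-type distributions in risk theory comes from their closure properties (see Bladt and Nielsen (2017)). Independent sums are particularly convenient. One runs the underlying Markov chains one after another, so the number of phases needed for a portfolio is at most the total number used for its policies. The same concatenation works for the multivariate reward classes of Kulkarni (1989) and Navarro (2019).

Bladt, Cheung, Peralta and Woo (2025) introduced the bivariate CDPH class, in which two chains move together on a set $\mathcal E$ of common phases and then independently on a set $\mathcal S$ of individual phases. A continuous counterpart appears in Bladt, Peralta and Yslas (2025). Concatenation is not available here, since chains that have separated cannot join again. The class is nevertheless closed under independent sums. Writing $(e,s)=(|\mathcal E|,|\mathcal S|)$, Proposition 2.9 of the first paper combines dimensions $(e_1,s_1)$ and $(e_2,s_2)$ into
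$$(e_1+s_1e_2,\ s_1s_2+s_2). \tag{1.1}$$
For $m$ policies of dimension $(2,2)$ this gives at least $2^m$ phases. It is natural to ask whether a better construction restores linear growth.

Lower bounds on the number of phases are known for univariate laws. O'Cinneide (1991) derived them from the location of the poles, and Benvenuti and Farina (1999) showed that positivity can force an order far above the algebraic degree; see also Hadjicostis (1999). On the constructive side, Cumani (1982) and Bobbio et al. (2003) gave canonical forms for acyclic chains, and Peralta (2026) studied generators shared by several laws. These results do not settle the question, because the univariate order is always subadditive. We know of no earlier superlinear lower bound for CDPH sums, nor of any improvement on (1.1).

In this paper we show that linear growth is impossible in general. Our contributions are as follows.

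- There are $2n$ independent vectors of dimension $(2,2)$ whose sum requires $s(e+s)\ge n^3/2$ (Proposition 3.1). The bound covers all CDPH representations, including those with cycles, extra poles or a different common shock. The same law is a sum of two vectors of dimension $O(n)$. Already for two summands, keeping $s$ linear thus forces $e$ to be quadratic, as it is in (1.1).
- The cubic bound is attained, up to a constant, for all summands with $e,s\le2$ and for all acyclic summands of bounded dimension (Propositions 4.1 and 4.2). For our example, the least total number of phases is of order $n^{3/2}$ (Proposition 4.4).
- For summands from a fixed finite set of laws, with no structural assumption, the exponential size in (1.1) can be replaced by $O(m)$ (Proposition 5.1).

Section 2 collects the tools for building representations. Section 3 proves the lower bound, and Section 4 gives the matching constructions. Section 5 treats portfolios with finitely many types, and Section 6 concludes with the questions that remain open.

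## 2 CDPH distributions and invariant cones

### 2.1 Background on CDPH

A CDPH representation of dimension $(e,s)$ is a tuple $(\boldsymbol\alpha,\mathbf P,\mathbf U,\mathbf Q_1,\mathbf Q_2)$. Two chains start together in $\mathcal E$ with law $\boldsymbol\alpha$ and move together according to $\mathbf P$. At time $\tau_{1,2}$ they enter $\mathcal S$ according to $\mathbf U$, where the rows of $(\mathbf P\ \ \mathbf U)$ sum to one. They then move independently according to the substochastic matrices $\mathbf Q_1,\mathbf Q_2$ and terminate at times $\tau_1,\tau_2$. The three square matrices have spectral radius below one, and $\mathbf q_k=\mathbf 1-\mathbf Q_k\mathbf 1$.

We work with the claim counts $(\tau_1-2,\tau_2-2)$. By Corollary 2.2 of Bladt, Cheung, Peralta and Woo (2025), their probability generating function (pgf) is
$$F(x,y)=\sum_{\ell=1}^sR_\ell(xy)A_\ell(x)B_\ell(y), \tag{2.1}$$
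where
$$R_\ell(z)=\big(\boldsymbol\alpha(\mathbf I-z\mathbf P)^{-1}\mathbf U\big)_\ell,\quad A_\ell(x)=\big((\mathbf I-x\mathbf Q_1)^{-1}\mathbf q_1\big)_\ell,\quad B_\ell(y)=\big((\mathbf I-y\mathbf Q_2)^{-1}\mathbf q_2\big)_\ell .$$
We call the tuple a representation of $F$. It is *acyclic* if each of $\mathbf P,\mathbf Q_1,\mathbf Q_2$ is triangular after a permutation of the states. Self-loops are allowed.

**Remark 2.1.** Adding $m$ vectors $(\tau_1,\tau_2)$, instead of their claim counts, multiplies the pgf by $(xy)^h$ with $h=2m-2$. Our lower bound is proved for every fixed $h$. In the upper bounds, this factor costs at most $h$ additional deterministic common phases.

### 2.2 Invariant cones

We use the standard language of invariant cones (cf. O'Cinneide (1991)). For a power series $f$, let $\partial f=(f-f(0))/x$ be the shift of its coefficients. An *invariant cone of size $k$* is a convex cone $K$, generated by at most $k$ series with nonnegative coefficients, such that $\partial K\subseteq K$. The column $\mathbf g$ of generators then satisfies $\partial\mathbf g=\mathbf H\mathbf g$ for some nonnegative matrix $\mathbf H$. Equivalently, $\mathbf g=(\mathbf I-x\mathbf H)^{-1}\mathbf g(0)$.

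**Lemma 2.1.** *Let $K,K'$ be invariant cones of sizes $k,k'$.*

*(a) $K+K'$ is invariant of size $k+k'$, and $\{f(\rho x):f\in K\}$ is invariant of size $k$ for $\rho>0$.*

*(b) The cone $K^{[h]}$ generated by $1,x,\dots,x^{h-1}$ and $x^hK$ is invariant of size $k+h$. It contains $x^iK$ for $0\le i\le h$.*

*(c) The series $x^if(x^d)$, with $f\in K$ and $0\le i<d$, generate an invariant cone of size $dk$.*

*Proof.* Part (a) is immediate. Part (b) follows by iterating $f=f(0)+x\,\partial f$. Part (c) follows from $\partial[f(x^d)]=x^{d-1}(\partial f)(x^d)$. ∎

**Lemma 2.2.** *Suppose that a pgf can be written as $F=\sum_{\ell=1}^tR_\ell(xy)A_\ell(x)B_\ell(y)$, where the $R_\ell$, $A_\ell$ and $B_\ell$ lie in invariant cones of sizes $k_0$, $k_1$ and $k_2$, respectively. Then $F$ has a representation with $e\le k_0$ and $s\le t+\max\{k_1,k_2\}$.*

*Proof.* After removing zero terms, every factor has a finite coefficient sum. We may discard the generators whose sum is zero or infinite, since the shift preserves finiteness. Normalize the remaining generators, and all $A_\ell$ and $B_\ell$, to have sum one.

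List $A_1,\dots,A_t$ followed by the generators of their cone. Pad the list with copies of the constant $1$ to length $t+\max\{k_1,k_2\}$. Each member has the form $f=f(0)+x\sum_ih_ig_i$, with $h_i\ge0$ and $f(0)+\sum_ih_i=1$. These coefficients define a substochastic matrix $\mathbf Q_1$ for which $(\mathbf I-x\mathbf Q_1)^{-1}\mathbf q_1$ is the list. The chain terminates because every member has sum one. Construct $\mathbf Q_2$ in the same way.

Now let $\mathbf g$ generate the first cone, with matrix $\mathbf H$, which likewise has spectral radius below one. Write $R_\ell=\mathbf c_\ell^\top\mathbf g$ with $\mathbf c_\ell\ge0$, and put $\mathbf v=(\mathbf I-\mathbf H^\top)^{-1}\sum_\ell\mathbf c_\ell$. Indices with $v_i=0$ contribute to no $R_\ell$. On the other indices set
$$\alpha_i=g_i(0)v_i,\qquad P_{ij}=H_{ji}v_j/v_i,\qquad U_{i\ell}=c_{\ell i}/v_i .$$
The rows of $(\mathbf P\ \ \mathbf U)$ sum to one, $\sum_i\alpha_i=F(1,1)=1$, and $(\boldsymbol\alpha(\mathbf I-z\mathbf P)^{-1}\mathbf U)_\ell=R_\ell(z)$. ∎

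We shall also count as common the time during which both individual chains are alive. This is the familiar product-chain construction (cf. Assaf et al. (1984)). If $\partial\mathbf g=\mathbf H\mathbf g$ and $\partial\mathbf g'=\mathbf H'\mathbf g'$, then
$$\mathbf g(x)\otimes\mathbf g'(y)=(\mathbf I-xy\,\mathbf H\otimes\mathbf H')^{-1}\big[\mathbf g(x)\otimes\mathbf g'(0)+\mathbf g(0)\otimes y\mathbf H'\mathbf g'(y)\big]. \tag{2.2}$$
To check this, multiply by $\mathbf I-xy\,\mathbf H\otimes\mathbf H'$ and use $x\mathbf H\mathbf g=\mathbf g-\mathbf g(0)$ and its analogue for $\mathbf g'$.

### 2.3 Acyclic chains

Let $\Lambda=(\lambda_1\le\dots\le\lambda_k)$ be a list of nonnegative numbers. Define $K(\Lambda)$ as the cone generated by
$$\pi_I(x)=\frac{x^{|I|-1}}{\prod_{i\in I}(1-\lambda_ix)},\qquad\emptyset\ne I\subseteq\{1,\dots,k\}.$$
Write $\Lambda\sqcup\Lambda'$ for the merged list and $\Lambda\Lambda'$ for the list of all $|\Lambda||\Lambda'|$ pairwise products. Part (a) below is the canonical form of Cumani (1982) and Bobbio et al. (2003).

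**Lemma 2.3.** *(a) The cone $K(\Lambda)$ is invariant and is generated by the $k$ series $g_j=\pi_{\{1,\dots,j\}}$. It contains every entry of $(\mathbf I-x\mathbf H)^{-1}$ when $\mathbf H\ge0$ is triangular with diagonal entries $\Lambda$ in any order.*

*(b) $K(\Lambda)K(\Lambda')\subseteq K(\Lambda\sqcup\Lambda')$.*

*(c) Let $A\in K(\Lambda)$ and $B\in K(\Lambda')$, and let $g_i$ and $g'_j$ be the generators from (a). Then*
$$A(x)B(y)=\sum_iR_i(xy)\,g_i(x)+\sum_jR'_j(xy)\,y\,g'_j(y)$$
*for some $R_i,R'_j\in K(\Lambda\Lambda')$.*

*Proof.* If $j=\max I$ and $i<j$ is not in $I$, then
$$\pi_I=\pi_{(I\setminus\{j\})\cup\{i\}}+(\lambda_j-\lambda_i)\pi_{I\cup\{i\}}.$$
Induction on $\max I-|I|$ shows that the $g_j$ generate the cone. Moreover, $\partial g_j=\lambda_jg_j+g_{j-1}$ with $g_0=0$. The statement about resolvents follows by summing over paths.

For (b), note that $\pi_I\pi_J=\partial\pi_{I\sqcup J}$. For (c), apply (2.2). The matrix $\mathbf H\otimes\mathbf H'$ is then triangular with diagonal $\Lambda\Lambda'$. ∎

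## 3 A lower bound for sums of CDPH vectors

### 3.1 The example

Fix $n\ge1$ and $0<\delta<1$. For $j=1,\dots,n$ put $\varepsilon_j=\delta^{2j}$, and let
$$X=\frac1{1-xy},\qquad Y=\frac1{1-x},\qquad Z_j=\frac{\varepsilon_j}{1+\varepsilon_j-y}.$$
Define
$$G_\delta(x,y)=(X+Y)^n\prod_{j=1}^n\big(1+\delta^{2j-1}XZ_j\big),\qquad F_\delta(x,y)=\frac{G_\delta(x/2,y/2)}{G_\delta(1/2,1/2)}. \tag{3.1}$$

Each of the $2n$ factors of $F_\delta$, once normalized, has an acyclic representation of dimension $(2,2)$ with $\mathbf P=\operatorname{diag}(1/4,0)$ and $\mathbf U=\mathbf I-\mathbf P$.

- For the first $n$ factors, take $\boldsymbol\alpha=(2/5,3/5)$, $\mathbf Q_1=\operatorname{diag}(0,1/2)$ and $\mathbf Q_2=\mathbf 0$. Such a policy produces a geometric number of either common claims or claims in the first line.
- For the $j$-th remaining factor, take $\boldsymbol\alpha\propto(\tfrac43\delta^{2j-1}Z_j(1/2),\,1)$, $\mathbf Q_1=\mathbf 0$ and $\mathbf Q_2=\operatorname{diag}(1/(2+2\varepsilon_j),0)$. With small probability, such a policy produces geometric numbers of common claims and of claims in the second line.

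**Proposition 3.1.** *For all integers $n\ge1$ and $h\ge0$ there is $\delta_0>0$ such that, for $0<\delta<\delta_0$, every CDPH representation of $(xy)^hF_\delta$ satisfies*
$$s(e+s)\ge n^3/2. \tag{3.2}$$

The proof examines the law at the $n$ scales $1/\varepsilon_j$ by means of Esscher transforms. Each scale needs either many individual phases or many eigenvalues, and neither can be shared between scales.

*Proof.* Only finitely many pairs $(e,s)$ violate (3.2). It therefore suffices to fix $(e,s)$, assume that representations of this dimension exist along a sequence $\delta\to0$, and deduce (3.2). We pass to subsequences finitely many times, using the same final subsequence for all $j$.

Replacing $(x,y)$ by $(2x,2y)$ in (2.1) and absorbing constants gives
$$(xy)^hG_\delta(x,y)=\sum_{\ell=1}^sR_\ell(xy)A_\ell(x)B_\ell(y).$$
The factors depend on $\delta$. They have nonnegative coefficients and are rational of bounded degree. The $R_\ell$ have common denominator $p(z)=\det(\mathbf I-4z\mathbf P)$, and the $A_\ell$ have common denominator $q(x)=\det(\mathbf I-2x\mathbf Q_1)$.

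*Step 1: the limit at scale $j$.* Fix $j$ and write $\varepsilon=\varepsilon_j$. Since $G_\delta(1-\varepsilon,1)<\infty$, we can define a random vector $(J,T,V_1,V_2)$ by
$$\mathbb P(J=\ell,T=t,V_1=a,V_2=b)\ \propto\ (1-\varepsilon)^{t+a}\,[z^t]R_\ell\;[x^a]A_\ell\;[y^b]B_\ell .$$
Given $J$, the other three variables are independent. Note that the law of $V_2$ given $J=\ell$ does not depend on $j$.

Put $x=1-\varepsilon\theta$ and $y=1-\varepsilon\phi$, with $\theta>0$ and $\phi\ge0$. Then $X\sim1/(\varepsilon(\theta+\phi))$ and $Z_i=1/(1+\phi\,\delta^{2j-2i})$. In the product in (3.1), the factors with $i>j$ tend to one, while those with $i\le j$ are dominated by their second term. Hence, locally uniformly,
$$\frac{(xy)^hG_\delta(x,y)}{(1-\varepsilon)^hG_\delta(1-\varepsilon,1)}\longrightarrow\Gamma(\theta,\phi):=\frac1{2^n}\Big(\frac1{\theta+\phi}+\frac1\theta\Big)^n\frac1{(\theta+\phi)^j(1+\phi)}.$$
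Thus $\varepsilon(T+V_1,T+V_2)$ converges in distribution to the law with Laplace transform $(u,v)\mapsto\Gamma(1+u,v)$.

We may assume that $\mathbb P(J=\ell)\to w_\ell$ for each $\ell$. If $w_\ell>0$, the conditional law of $\varepsilon(T,V_1,V_2)$ given $J=\ell$ is tight, since the variables are nonnegative. We may therefore assume that it converges to the law of independent variables $(T^*,V_1^*,V_2^*)$. For these $\ell$ define
$$r_\ell(\sigma)=\mathbb E\exp\{(1-\sigma)T^*\},\quad a_\ell(\theta)=\mathbb E\exp\{(1-\theta)V_1^*\},\quad b_\ell(\phi)=\mathbb E\exp\{-\phi V_2^*\}.$$
Then
$$\Gamma(\theta,\phi)=\sum_{\ell:\,w_\ell>0}w_\ell\,r_\ell(\theta+\phi)\,a_\ell(\theta)\,b_\ell(\phi). \tag{3.3}$$
Both sides are transforms of the same measure, which is a finite mixture of vectors built from independent exponential variables. So (3.3) holds throughout its domain of convergence
$$\theta>0,\qquad\theta+\phi>0,\qquad\phi>-1.$$
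In particular, $r_\ell$ and $a_\ell$ are finite and analytic on $(0,\infty)$, and so is $b_\ell$ on $(-1,\infty)$.

*Step 2: eigenvalues are not shared.* Normalize the polynomial $\sigma\mapsto p(1-\varepsilon\sigma)$ so that its coefficient vector has norm one. We may assume that it converges to a power of $\sigma$ times a polynomial $p_j$ with $p_j(0)\ne0$. For $\sigma\ge1$,
$$r_\ell(\sigma)=\lim R_\ell(1-\varepsilon\sigma)/R_\ell(1-\varepsilon).$$
The corresponding numerators have bounded degree and converge pointwise, so their limit is a polynomial. Hence $r_\ell$ is rational and $p_jr_\ell$ is a Laurent polynomial. In the same way, $q$ yields a polynomial $q_j$ such that every $q_ja_\ell$ is a Laurent polynomial, and every $b_\ell$ is rational.

By continuity of roots, there is a constant $C$ such that, for small $\delta$, the polynomial $p$ has at least $\deg p_j$ roots, counted with multiplicity, in the annulus $\varepsilon_j/C<|1-z|<C\varepsilon_j$. These annuli are eventually disjoint for different $j$. The same holds for $q$. With $\mu_j=\deg p_j+\deg q_j$, we obtain
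$$\sum_{j=1}^n\mu_j\le e+s. \tag{3.4}$$

*Step 3: individual phases are not shared.* Every term of (3.3) is positive. Taking $\theta=2$ shows that $b_\ell$ has at most a simple pole at $-1$. Put $\beta_\ell=\lim_{\phi\downarrow-1}(1+\phi)b_\ell(\phi)$. Call $\ell$ *active at scale $j$* if $w_\ell>0$ and $\beta_\ell>0$, and let $s_j$ be the number of such phases.

If $\ell$ is active at scale $j$, then $\varepsilon_jV_2$ is tight given $J=\ell$. For $j'>j$ the conditional law of $V_2$ is the same, so $\varepsilon_{j'}V_2\to0$ in probability. At scale $j'$ we therefore have $w_\ell=0$ or $b_\ell\equiv1$, and $\ell$ is not active. Consequently,
$$\sum_{j=1}^ns_j\le s. \tag{3.5}$$

*Step 4: the cost of one scale.* Put $D=n+j$. Setting $\phi=0$ in (3.3) gives
$$w_\ell\,r_\ell(\theta)a_\ell(\theta)\le\theta^{-D},\qquad\theta>0.$$
The functions $r_\ell$ and $a_\ell$ are positive and nonincreasing, so neither vanishes at zero. Let $c_\ell,d_\ell\ge0$ be the orders of their poles there. Letting $\theta\to0$ shows that $c_\ell+d_\ell\le D$. Letting $\theta\to\infty$ and using rationality shows that $r_\ell(\theta-1)a_\ell(\theta)=O(\theta^{-D})$.

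Let $g(\theta)=p_j(\theta-1)q_j(\theta)$, which has degree $\mu_j$. The two bounds imply
$$g(\theta)\,r_\ell(\theta-1)\,a_\ell(\theta)=\frac{f_\ell(\theta)}{\theta^{d_\ell}(\theta-1)^{D-d_\ell}}, \tag{3.6}$$
where $f_\ell$ is a polynomial of degree at most $\mu_j$.

Now multiply (3.3) by $1+\phi$ and let $\phi\downarrow-1$, with $\theta>1$. This gives
$$\frac{(2\theta-1)^n}{2^n\theta^n(\theta-1)^D}=\sum_{\ell\text{ active}}w_\ell\beta_\ell\,r_\ell(\theta-1)\,a_\ell(\theta).$$
Multiply by $g(\theta)(\theta-1)^D\theta^{-\mu_j}$, use (3.6), and substitute $t=1-1/\theta$. We obtain the polynomial identity
$$2^{-n}(1+t)^n\,\tilde g(t)=\sum_{\ell\text{ active}}w_\ell\beta_\ell\,t^{d_\ell}\tilde f_\ell(t).$$
Here $\tilde g=\theta^{-\mu_j}g\ne0$ and $\tilde f_\ell=\theta^{-\mu_j}f_\ell$ are polynomials in $t$ of degree at most $\mu_j$.

The right-hand side has at most $s_j(\mu_j+1)$ monomials. The left-hand side has at least $n$ negative roots, counted with multiplicity, so by Descartes' rule of signs it has at least $n+1$ monomials. Therefore
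$$s_j(\mu_j+1)\ge n+1. \tag{3.7}$$

*Step 5: summing over scales.* By (3.4), (3.5), (3.7) and the Cauchy–Schwarz inequality,
$$s(e+s+n)\ge\Big(\sum_{j=1}^n\sqrt{s_j(\mu_j+1)}\Big)^2\ge n^2(n+1).$$
Every $s_j$ is at least one, so $s\ge n$ and $e+s+n\le2(e+s)$. This proves (3.2). ∎

### 3.2 Consequences

The obstruction is already present for two summands, and it survives perturbation.

**Corollary 3.2.** *Let $\delta$ be small enough for Proposition 3.1 to hold with $h=0$.*

*(a) $F_\delta$ is the pgf of a sum of two independent CDPH vectors, each with $e\le n+1$ and $s\le2n+2$.*

*(b) Every representation of $F_\delta$ has $e+s\ge n^{3/2}/\sqrt2$. If it has $s\le Cn$, then $e\ge n^2/(2C)-Cn$.*

*(c) Inequality (3.2) holds for all representations of all laws in some total variation neighbourhood of $F_\delta$.*

*Proof.* Put $b_j=1/(1+\varepsilon_j)$. The first part of (3.1) is $\sum_{c=0}^n\binom ncX^cY^{n-c}$. The second is $\sum_{c=0}^nX^cB_c(y)$ with $B_c\in K(0,b_1,\dots,b_n)$. The powers of $1/(1-x)$ up to the $n$-th lie in the cone $K(0,1,\dots,1)$ of size $n+1$. Rescaling and Lemma 2.2 give (a). Part (b) follows from (3.2).

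For (c), it suffices to show that the laws of a given dimension form a closed set. Along a convergent sequence of such laws, we may assume that the parameters converge. Each point probability is a polynomial in the parameters, so the limiting chains produce the limiting law. They terminate almost surely because this law has mass one. Phases that are never visited can be modified to satisfy the spectral radius conditions. ∎

In particular, (3.2) holds on a nonempty open set of parameters of the $2n$ summands. It does not depend on zero entries or on repeated poles.

**Remark 3.1.** The bound is caused by positivity. For $W=1/(1-by)$ one has
$$(1-b)XYW=X(Y+W-1)-bYW.$$
After partial fractions in $y$, this identity removes all triple products from $G_\delta$. What remains is a signed expression of the form (2.1) with $O(n)$ terms, whose factors lie in shift-invariant vector spaces of dimension $O(n)$.

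## 4 Matching constructions

### 4.1 Acyclic and two-phase summands

We next show that the exponent in (3.2) cannot be raised.

**Proposition 4.1.** *Consider independent CDPH vectors with acyclic representations of dimensions $(e_i,s_i)$, and put $\bar e=\sum_ie_i$ and $\bar s=\sum_is_i$. Their sum has a representation with*
$$e\le\bar e+\bar s^{\,2},\qquad s\le3\bar s+1.$$

*Proof.* Expand the product of the pgfs. By Lemma 2.3(a) and (b), it is a sum of terms $R(xy)A(x)B(y)$ with factors in fixed cones $K(\Lambda_0),K(\Lambda_1),K(\Lambda_2)$, where the lists have lengths $\bar e,\bar s,\bar s$. Applying Lemma 2.3(c) and collecting terms gives
$$\sum_{i=1}^{|\Lambda_1|}R_i(xy)\,g_i(x)+\sum_{j=1}^{|\Lambda_2|}R'_j(xy)\,y\,g'_j(y),\qquad R_i,R'_j\in K(\Lambda_0\sqcup\Lambda_1\Lambda_2). \tag{4.1}$$
There are $2\bar s$ terms, and their individual factors lie in $K(\Lambda_1)^{[1]}$ and $K(\Lambda_2)^{[1]}$. Lemma 2.2 completes the proof. ∎

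For two-phase summands the acyclicity assumption can be dropped.

**Proposition 4.2.** *There is an absolute constant $C$ such that every sum of $m$ independent CDPH vectors with $e_i,s_i\le2$ has a representation with $e\le Cm^2$ and $s\le Cm$.*

*Proof.* A nonnegative matrix $\mathbf H$ of size at most two has real eigenvalues. Hence $\mathbf H^2$ has eigenvalues $0\le\mu\le\lambda$, where we take $\mu=\lambda$ in size one. The diagonal entries of $\mathbf H^2$ are at least $\mu$, and the Cayley–Hamilton theorem gives
$$(\mathbf I-u\mathbf H^2)^{-1}=\frac{\mathbf I}{1-\mu u}+\frac{u(\mathbf H^2-\mu\mathbf I)}{(1-\mu u)(1-\lambda u)}.$$
The entries of this matrix thus lie in $K(\mu,\lambda)$.

Since $(\mathbf I-x\mathbf H)^{-1}=(\mathbf I+x\mathbf H)(\mathbf I-x^2\mathbf H^2)^{-1}$, the pgf of the sum is a sum of terms
$$x^ay^bR(x^2y^2)A(x^2)B(y^2),\qquad 0\le a,b\le2m,$$
with $R,A,B$ in the cones of three fixed lists of length $2m$. Absorb the even parts of $a$ and $b$ into $A$ and $B$ by appending $m+1$ zeros to their lists. The pgf becomes $\sum_{a,b\in\{0,1\}}x^ay^bG_{ab}(x^2,y^2)$, and each $G_{ab}$ can be put in the form (4.1) with lists of lengths $2m$, $3m+1$ and $3m+1$. Now apply Lemma 2.1(c) with $d=2$, followed by Lemma 2.2. ∎

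**Corollary 4.3.** *Let $c(m)$ be the maximum, over sums of $m$ independent CDPH vectors with $e_i,s_i\le2$, of the least value of $s(e+s)$ among representations of the sum. Then, for an absolute constant $C$,*
$$\tfrac12\lfloor m/2\rfloor^3\le c(m)\le Cm^3 .$$

*Proof.* Combine Propositions 3.1 and 4.2, adding a zero summand when $m$ is odd. ∎

### 4.2 Trading common for individual phases

For the example, (3.2) is attained up to constants along a whole range of dimensions. The construction splits exponents into blocks, in the spirit of Paterson and Stockmeyer (1973).

**Proposition 4.4.** *There is an absolute constant $C$ such that, for all $n$, $\delta$ and integers $1\le M\le n$, the pgf $F_\delta$ has a representation with*
$$e\le CnM,\qquad s\le Cn^2/M.$$
*Hence, for $\delta$ small enough in terms of $n$, the least value of $e+s$ is of order $n^{3/2}$.*

*Proof.* The series $G_\delta$ is a sum of terms $X^cY^aB(y)$ with $c\le2n$, $a\le n$ and $B\in K(0,b_1,\dots,b_n)$. Write $a=kM+r$ with $0\le r<M$. Then $Y^r$ lies in the cone of the list $(0,1,\dots,1)$ of length $M$.

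Apply Lemma 2.3(c) to $Y^rB$ only, and multiply by $X^cY^{kM}$. This produces terms of two kinds,
$$R(xy)\,Y^{kM}g_i(x)\qquad\text{and}\qquad R(xy)\,Y^{kM}\,y\,g'_j(y).$$
By Lemma 2.3(b), all the $R$ lie in one cone of size $M(n+1)+2n+1$, and the individual factors lie in cones of size $O(n)$. Expanding $Y^{kM}g_i$ in generators collects the first kind into $O(n)$ terms. The second kind collects into one term for each pair $(k,j)$, that is, into $O(n^2/M)$ terms. Rescale and apply Lemma 2.2.

The last assertion follows by taking $M=\lceil\sqrt n\,\rceil$ and using Corollary 3.2(b). ∎

## 5 Portfolios with finitely many types

The example uses a growing number of different laws. We now show that this is necessary for superlinear growth. No acyclicity is assumed in this section.

**Proposition 5.1.** *For every finite set of CDPH laws there is a constant $C$ such that any sum of $m$ independent vectors with laws in the set has a representation with $e+s\le Cm$. For $m$ independent copies of a vector of claim counts that is not identically zero, every representation has $e+s\ge m$.*

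We begin with an observation on products. Let $f_i$ be an entry of a column $\mathbf g_i$ of $(\mathbf I-x\mathbf H_i)^{-1}$, where $\mathbf H_i\ge0$. The rule $\partial(fg)=(\partial f)g+f(0)\partial g$ shows that
$$\mathbf g=(\mathbf g_1f_2\cdots f_m,\ \mathbf g_2f_3\cdots f_m,\ \dots,\ \mathbf g_m) \tag{5.1}$$
satisfies $\partial\mathbf g=\mathbf H\mathbf g$, with $\mathbf H\ge0$ block upper triangular and with diagonal blocks $\mathbf H_1,\dots,\mathbf H_m$. Each product therefore lies in a cone of linear size.

The next lemma gives a single such cone for all products. It delays the series until the dominant pole can absorb the others. This device comes from positive realization theory (Anderson et al. (1996); Nagy et al. (2007)). Here the dominant pole can have multiplicity $m$, and we need the delay to remain $O(m)$.

**Lemma 5.2.** *Let $\mathcal H$ be a finite set of nonnegative square matrices. Let $\mathcal G$ consist of $1$, $x$ and the entries of $(\mathbf I-x\mathbf H)^{-1}$ for $\mathbf H\in\mathcal H$. There is $C$ such that, for every $m\ge1$, one invariant cone of size $Cm$ contains all products of $m$ elements of $\mathcal G$.*

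*Proof.* Constants depend only on $\mathcal H$ and may change from line to line.

*Step 1: reduction to primitive blocks.* Let $d$ be a large common multiple of the periods of all irreducible blocks. Then each irreducible diagonal block of each $\mathbf H^d$ is primitive or a $1\times1$ zero. We may also assume that, of any two distinct moduli of eigenvalues of these matrices, the smaller is at most a quarter of the larger.

Write $(\mathbf I-x\mathbf H)^{-1}=\sum_{i<d}x^i\mathbf H^i(\mathbf I-x^d\mathbf H^d)^{-1}$ and expand over paths through the blocks. By Lemma 2.1(b) and (c), it suffices to treat nonempty products $f$ of at most $m$ resolvent entries of primitive blocks. By Lemma 2.1(a), we may fix the largest Perron root among the factors and rescale it to one. All other eigenvalues involved then have modulus at most $1/4$.

By the Perron–Frobenius theorem,
$$f(x)=\Phi(x)(1-x)^{-k},\qquad1\le k\le m.$$
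Here $\Phi$ is a product of at most $m$ functions $\varphi$ from a finite set, each holomorphic in $|x|<4$ with $\varphi(1)>0$. Write $f=f^\circ+f^*$, where $f^\circ$ is the principal part at $1$. Cauchy's formula on $|x|=2$ gives
$$\big|[x^\nu]f^*\big|\le C^m2^{-\nu}. \tag{5.2}$$

*Step 2: the principal part.* For an integer $L\ge0$ put
$$\Psi(t)=(1+t)^{L+k-1}\,\Phi\big(1/(1+t)\big)=\sum_r\psi_rt^r.$$
Substituting $x=1/(1+t)$ in the residue at $1$ gives $[x^{L+\nu}]f^\circ=[t^{k-1}](1+t)^\nu\Psi(t)$. Equivalently,
$$\partial^Lf^\circ=\sum_{i=0}^{k-1}\psi_{k-1-i}\,\frac{x^i}{(1-x)^{i+1}}. \tag{5.3}$$

Choose $\kappa\ge1$ such that the $i$-th coefficient of the logarithmic derivative of each $\varphi(1/(1+t))$ has modulus at most $\kappa^{i+1}$. Suppose that $L\ge36\kappa m$, put $L'=L+k-1$, and write $\Psi'/\Psi=\sum_i\gamma_it^i$. Then $\gamma_0\ge L'/2$ and $|\gamma_i|\le2L'\kappa^i$.

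We claim that $\psi_{r+1}\ge9\kappa\psi_r>0$ for $0\le r<m$. We have $\psi_0=\Phi(1)>0$. If the claim holds for all smaller indices, then
$$(r+1)\psi_{r+1}=\sum_{i=0}^r\gamma_i\psi_{r-i}\ge L'\psi_r\Big(\frac12-2\sum_{i\ge1}9^{-i}\Big)=\frac{L'}4\psi_r\ge9\kappa m\,\psi_r,$$
which proves the claim. All coefficients in (5.3) are therefore positive, and
$$\psi_{k-1}\ge\Phi(1)\ge C^{-m}. \tag{5.4}$$

*Step 3: the remainder.* List the eigenvalues of modulus at most $1/4$ of all the blocks, with multiplicities, and repeat the list $m$ times. This gives $\lambda_1,\dots,\lambda_q$, with $q\le Cm$, independent of $f$. By (5.1) and the Cayley–Hamilton theorem, $(\partial-1)^k\prod_i(\partial-\lambda_i)$ annihilates $f$, and hence $f^*$. Since the coefficients of $f^*$ tend to zero, already $\prod_i(\partial-\lambda_i)f^*=0$.

Put $\eta_i=(x/2)^{i-1}/\prod_{r\le i}(1-\lambda_rx)$. Iterating the identity
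$$g=\frac{g(0)}{1-\lambda x}+\frac{x}{1-\lambda x}(\partial-\lambda)g$$
and using (5.2), we get
$$\partial^Lf^*=\sum_{i=1}^qc_i\eta_i,\qquad|c_i|\le2^qC^m2^{-L}. \tag{5.5}$$

Let $\xi_1,\dots,\xi_{2q}$ be the coefficientwise real and imaginary parts of the $\eta_i$. We have $\partial\eta_i=\lambda_i\eta_i+\eta_{i-1}/2$, with $\eta_0=0$. So each $\partial\xi_a$ is a combination of the $\xi_b$ whose coefficients have absolute sum at most one. Also $|\xi_a(0)|\le1$. With $u=1/(1-x)$, it follows that $u$ and the series $u\pm\xi_a$ have nonnegative coefficients and generate an invariant cone of size $4q+1$.

By (5.4) and (5.5), this cone contains $\psi_{k-1}u+\partial^Lf^*$ when $L$ is a sufficiently large constant multiple of $m$. Add the generators $x^i/(1-x)^{i+1}$ for $i<m$. By (5.3), the resulting invariant cone $K$ contains $\partial^Lf$. Hence $f\in K^{[L]}$, a cone of size $O(m)$ that does not depend on $f$. ∎

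*Proof of Proposition 5.1.* Fix one representation of each law. Let $\mathcal H$ consist of their matrices $\mathbf P,\mathbf Q_1,\mathbf Q_2$ and of all Kronecker products of two of these. The pgf of the sum is a nonnegative combination of terms $R(xy)A(x)B(y)$ in which each factor is a product of $m$ resolvent entries.

For each term, represent $A$ and $B$ as in (5.1) and apply (2.2). The diagonal blocks of $\mathbf H\otimes\mathbf H'$ belong to $\mathcal H$ and are indexed by $\{1,\dots,m\}^2$. Both indices are nondecreasing along a path, so a path meets at most $2m-1$ blocks. Each entry of $(\mathbf I-z\mathbf H\otimes\mathbf H')^{-1}$ is therefore a nonnegative combination of products of at most $4m$ elements of $\mathcal G$.

The pgf is thus a nonnegative combination of terms $R(xy)A(x)$ and $R(xy)B(y)$, whose factors are products of at most $5m$ elements of $\mathcal G$. By Lemma 5.2, all these factors and the constant $1$ lie in one invariant cone of size $k=O(m)$. Expanding $A$ and $B$ in its generators leaves at most $2k$ terms. Lemma 2.2 gives $e\le k$ and $s\le3k$.

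For the lower bound, (2.1) shows that each marginal pgf is a rational function of degree at most $e+s$. The $m$-th power of a nonconstant rational function has degree at least $m$. ∎

**Remark 5.1.** Our constructions preserve the law of the claim counts but may change $\tau_{1,2}$. The construction behind (1.1) adds the three components of
$$(\tau_{1,2}-1,\ \tau_1-\tau_{1,2}-1,\ \tau_2-\tau_{1,2}-1)$$
separately, up to constant shifts. Under that stronger requirement, a standard support argument gives lower bounds. Given the phase of entry into $\mathcal S$, the support of the triple is a product set, and a product set inside a plane $t+a+b=\text{const}$ is a single point. So $m$ copies of a triple that is uniform on the three unit vectors require $s\ge\binom{m+2}2$. Changing the common shock is therefore essential in Proposition 5.1.

## 6 Conclusion

The number of phases in the CDPH class is not subadditive under independent sums, even up to a constant factor. For $m$ summands with at most two phases of each kind, the worst-case value of $s(e+s)$ is of order $m^3$. In the worst case, a linear number of individual phases therefore costs a quadratic number of common ones. For a fixed finite set of policy types, the exponential construction can be replaced by one of linear size.

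Two questions remain open. First, for two-phase summands our results place the worst-case total $e+s$ between the orders $m^{3/2}$ and $m^2$, and Proposition 4.4 shows that a stronger lower bound would need a different example. Second, our upper bounds do not cover an unbounded number of different cyclic summands with three or more phases of one kind.
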